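# How Many Angles of Arrival Can TV-Minimization Recover? The Capacity of General Antenna Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of uncorrelated sources that TV-minimization can recover from the covariance matrix of $m$ freely placed antennas is studied. Recovery is required to be exact for all source positions, with no separation condition. For directions on the full circle, we determine the optimum for every $m\ge3$. It is $\binom m2$ if $m\equiv0,1 \pmod 4$ and $\binom m2-1$ otherwise, and no other decoder does better. Almost every circular array of small radius attains it, whereas the equispaced one never gets beyond $m-1$. Arrays with any prescribed minimal spacing attain it asymptotically. For directions in three or more dimensions, we prove that the optimum is of order $m^2$.

## 1 Introduction

In this paper, we ask how many plane waves an array of $m$ antennas can locate. Subspace methods such as MUSIC [21] handle at most $m-1$. If the waves are uncorrelated, the covariance matrix samples the Fourier transform of the angular power distribution at all differences of antenna positions, so one can hope for order $m^2$. Nested arrays [19] and other sparse rulers achieve this on a line. They rely on consecutive integer differences, of which there are at most $(0.411+o(1))m^2$ [18], and they cannot distinguish a direction from its mirror image. For the full circle, sparse circular designs have been proposed and supported by simulations [3].

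A second line of work recovers the directions by minimizing the total variation (TV) norm over measures. For arbitrary amplitudes, the guarantees require separated sources [6, 22]. For positive amplitudes no separation is needed, provided the measurement functions form a Chebyshev system [9, 16]; see [14] for sparse rulers.

On a two-dimensional domain, such as the sphere of azimuths and elevations, there are no nontrivial Chebyshev systems. There, the separation-free guarantees for convex programs known to us use order $s^2$ measurements for $s$ sources [11, 17], which corresponds to order $m$ sources for an array. Order $s\log s$ Fourier coefficients determine a measure among those with $s$ atoms [10], but this is not a statement about a convex program.

### 1.1 TV-Minimization and the Number of Sources

Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder [2] analyzed arbitrary planar geometries; see also [15] for algorithms. With $M$ the operator mapping a power distribution to its covariance matrix, they consider the programs
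$$\min\|\mu\|_{TV}\ \text{ subject to }\ M\mu=b, \tag{$\mathcal P_{TV}$}$$
$$\min\|M\mu-b\|_2\ \text{ subject to }\ \|\mu\|_{TV}\le\rho. \tag{$\mathcal P_{TV}^{\rho,e}$}$$
They prove that a strong, isolated source is recovered approximately if a covering parameter of the difference set is small. This parameter decays like $m^{-2}$ both for subsampled grids and for the equispaced circular array.

Once the geometry is free, one can ask for the best geometry. Let $\kappa_d(m)$ be the largest $s$ for which some array of $m$ antennas in $\mathbb R^d$ lets $(\mathcal P_{TV})$ recover every configuration of at most $s$ sources exactly.

**Main Result** (Streamlined version of Theorems 2.5 and 2.6). *For every $m\ge3$,*
$$\kappa_2(m)=2\left\lfloor \frac{m(m-1)}4\right\rfloor .$$
*Almost every circular array attains this value when its radius is small enough. Arrays with half-wavelength minimal spacing attain it up to a factor $1-O(1/\log m)$. For every $d\ge3$, $\kappa_d(m)$ is of order $m^2$.*

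The two natural choices, equal spacing and a very large aperture, both fail. With 17 antennas on a small circle, almost every placement recovers 136 sources and the equispaced placement recovers 16. If the same generic placement is dilated far enough, it also recovers at most 16.

These are results on exact recovery. The optimal arrays are stable under noise, but with very large constants. For $d\ge3$ we determine the order of $\kappa_d(m)$ and not its leading constant.

### 1.2 Notation

We put $N=\binom m2$ and $\hat\mu(q)=\int e^{i\langle q,\theta\rangle}d\mu(\theta)$. For matrices, $\|\cdot\|_2$ is the Frobenius norm. We identify $\mathbb R^2$ with $\mathbb C$ and write points of $\mathbb S^1$ as $e^{i\omega}$. The set $\mathcal N_s$ consists of the finite real measures whose negative part is carried by at most $s$ points. Unless stated otherwise, measures live on $\mathbb S^{d-1}$.

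## 2 Theory

We first fix the model and the notion of recovery. We then state the main theorems and evaluate some concrete designs. All proofs are given in Section 3.

### 2.1 Physical Model

An array is a tuple $\Delta=(\Delta_1,\dots,\Delta_m)$ of points in $\mathbb R^d$, $d\ge2$, measured in units of the wavelength divided by $2\pi$. Its difference set is $Q=\{\Delta_k-\Delta_j\}$. Antenna $k$ responds to a wave from the direction $\theta\in\mathbb S^{d-1}$ with $e^{i\langle\Delta_k,\theta\rangle}$.

Uncorrelated sources with directions $\theta_j$ and powers $w_j>0$ form a *scene* $\mu_0=\sum_jw_j\delta_{\theta_j}$. Its covariance matrix is $M\mu_0$, where
$$M\mu=\big(\hat\mu(\Delta_k-\Delta_j)\big)_{k,j=1}^m .$$
Receiver noise and finite averaging enter through an error $b-M\mu_0$. Both programs range over all complex measures.

### 2.2 Exact Recovery

**Definition 2.1.** The *capacity* $\operatorname{cap}(\Delta)$ is the largest $s$ such that every scene $\mu_0$ with at most $s$ sources is the unique minimizer of $(\mathcal P_{TV})$ for $b=M\mu_0$. Thus $\kappa_d(m)=\max_\Delta\operatorname{cap}(\Delta)$. The array *resolves $s$ sources stably* if there is a constant $C$ with
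$$\Big|\int\theta^\alpha\,d\nu\Big|\le C\|M\nu\|_2\qquad\text{for all }\nu\in\mathcal N_s,\ |\alpha|\le2s. \tag{1}$$

The following null space criterion is standard.

**Lemma 2.2.** *We have $\operatorname{cap}(\Delta)\ge s$ if and only if $\mathcal N_s\cap\ker M=\{0\}$.*

All our lower bounds are proved in the form (1). This also gives a soft recovery guarantee of the type in [2], without a separation condition.

**Proposition 2.3.** *If $\Delta$ resolves $s\ge1$ sources stably, then $\operatorname{cap}(\Delta)\ge s$. Moreover, there is a constant $C'=C'(\Delta,s)$ with the following property. Let $\mu_0$ be a scene of mass one with at most $s$ sources, let $\|b-M\mu_0\|_2\le\bar e$, and let $\rho\ge1$. If $0<r\le1$ and*
$$w_jr^{2s}>C'(\bar e+\rho-1),$$
*then every minimizer of $(\mathcal P_{TV}^{\rho,e})$ has a support point within distance $r$ of $\theta_j$.*

### 2.3 Main Result

Exact recovery is governed by the polynomials that vanish on the difference set. We measure them in two ways.

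**Definition 2.4.** The *length* of a complex polynomial is the dimension of the span of all its partial derivatives, including those of order zero. The *quality parameters* of an array are the following.

1. $\ell(\Delta)$ is the least length of a nonzero polynomial vanishing on $Q$.
2. For $d=2$, $h(\Delta)$ is the least degree of a nonzero harmonic polynomial vanishing on $Q$.

**Theorem 2.5.** *Let $d=2$, $m\ge3$ and $\kappa=2\lfloor N/2\rfloor$.*

(a) *For every array, there is a scene with at most $\kappa+1$ sources that differs from its reflection under $\theta\mapsto-\theta$ but has the same covariance matrix.*

(b) *For almost every choice $\Delta$ of $m$ points on the unit circle, the array $\varepsilon\Delta$ resolves $\kappa$ sources stably for all sufficiently small $\varepsilon>0$. The same holds for almost every choice of $m$ points in the plane. In particular, $\kappa_2(m)=\kappa$.*

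(c) *There is a universal constant $C$ such that, for $1\le\sigma\le m/2$, some array with all mutual distances at least $\sigma$ stably resolves at least*
$$\Big(1-\frac{C}{\log(m/\sigma)}\Big)\binom m2$$
*sources.*

**Theorem 2.6.** *Let $d\ge3$ and $c_d=\big(8(d+1)3^d\big)^{-1}$. Then, as $m\to\infty$,*
$$(c_d-o(1))\,m^2\le\kappa_d(m)\le m^2/4 .$$
*For almost every $\Delta$, the array $\varepsilon\Delta$ stably resolves $(c_d-o(1))m^2$ sources for all sufficiently small $\varepsilon>0$.*

Theorem 2.5(b) and the lower bound in Theorem 2.6 rest on a criterion that applies to every geometry.

**Proposition 2.7.** *Let $s\ge1$, and suppose that one of the following holds:*

(i) *$d=2$ and $s<h(\Delta)$;*

(ii) *$2s+(d+2^{d-1})s^{1-1/d}<\ell(\Delta)$.*

*Then $\varepsilon\Delta$ resolves $s$ sources stably for all sufficiently small $\varepsilon>0$.*

**Remark 2.8.**

1. The covariance matrix contains $2N+1$ real numbers, which suggests the answer $N$ in the plane. This fails exactly when $N$ is odd, that is, when $m\equiv2,3\pmod4$. By part (a), the loss affects every decoder.
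2. Half-wavelength spacing corresponds to $\sigma=\pi$. The arrays in part (c) are slightly bent lines, and the constant $C$ is large.
3. Under condition (i), the proof gives a constant of order $\varepsilon^{-s}$ in (1). Small arrays therefore pay heavily in noise sensitivity.

#### 2.3.1 The Quality Parameters $h(\Delta)$, $\ell(\Delta)$

**Irregular Circular Arrays.** These are optimal.

**Proposition 2.9.** *Let $m\ge3$. Then $h(\Delta)>2\lfloor N/2\rfloor$ for almost every array on the unit circle, and for almost every array in the plane. An explicit example is $\Delta_k=e^{i\sqrt{p_k}}$, where $p_k$ is the $k$-th prime.*

**Equispaced Circular Arrays.** This design has order $m^2$ distinct differences, but they lie on only $m$ lines through the origin.

**Proposition 2.10.** *Let $m\ge3$ and $\Delta_k=De^{2\pi ik/m}$. Then $h(\Delta)=m$. We have $\operatorname{cap}(\Delta)\le m-1$ for every $D>0$, with equality for small $D$.*

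This does not conflict with [2], where the recovery is approximate.

**Generic Arrays in Space.** A difference set has order $m^2$ points but only $dm$ free parameters. It nevertheless forces order $m^2$ derivatives to be independent.

**Proposition 2.11.** *For almost every array in $\mathbb R^d$,*
$$\ell(\Delta)\ge3^{-d}\Big\lceil\frac m2\Big\rceil\Big\lfloor\frac m{2d+2}\Big\rfloor .$$

**Large Apertures.** The restriction on $\varepsilon$ cannot be dropped. The hypothesis below holds for almost every array, and also for almost every circular one.

**Proposition 2.12.** *If $\Delta_2-\Delta_1,\dots,\Delta_m-\Delta_1$ are linearly independent over $\mathbb Q$, then $\operatorname{cap}(D\Delta)\le m-1$ for all sufficiently large $D$.*

## 3 Proofs

### 3.1 Exact Recovery

*Proof of Lemma 2.2.* The diagonal entries of $M\mu$ equal the total mass of $\mu$. Hence every feasible $\mu$ satisfies $\|\mu\|_{TV}\ge\|\mu_0\|_{TV}$, with equality exactly when $\mu\ge0$. The minimizers are therefore the positive feasible measures.

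A minimizer $\mu\ne\mu_0$ gives the nonzero element $\mu-\mu_0$ of $\mathcal N_s\cap\ker M$. Conversely, if $\nu$ is such an element, then $\nu^+$ is a second minimizer for the scene $\nu^-$. ∎

*Proof of Proposition 2.3.* Let $\nu\in\mathcal N_s\cap\ker M$, with negative part carried by distinct points $\eta_1,\dots,\eta_s$. By (1), $\nu$ annihilates $\prod_l|\theta-\eta_l|^2$, so it is supported on these points. Omitting one factor at a time shows that $\nu=0$. Thus $\operatorname{cap}(\Delta)\ge s$.

Now let $\mu_*$ minimize $(\mathcal P_{TV}^{\rho,e})$. Since $\mu_0$ is feasible, $\|M(\mu_*-\mu_0)\|_2\le2\bar e$. Let $\operatorname{Re}\mu_*=\mu_+-\mu_-$ be the Jordan decomposition. Taking Hermitian parts gives
$$\|M(\mu_+-\mu_--\mu_0)\|_2\le2\bar e .$$
A diagonal entry shows that $\|\mu_+\|_{TV}-\|\mu_-\|_{TV}\ge1-2\bar e$, while the sum of these norms is at most $\rho$. Hence $\|\mu_-\|_{TV}\le\bar e+(\rho-1)/2$, and
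$$\|M(\mu_+-\mu_0)\|_2\le(m+2)(\bar e+\rho-1).$$

Consider the polynomial
$$f(\theta)=\big(|\theta-\theta_j|^2-r^2\big)\prod_{l:\,|\theta_l-\theta_j|\ge r}|\theta-\theta_l|^2 .$$
It has degree at most $2s$, and its coefficients are bounded in terms of $s$ and $d$. It is nonnegative outside the ball of radius $r$ about $\theta_j$ and nonpositive at all sources, and $f(\theta_j)\le-r^{2s}$. If $\mu_*$ has no support in that ball, then (1) gives
$$w_jr^{2s}\le\int f\,d(\mu_+-\mu_0)\le C'(\bar e+\rho-1).\qquad∎$$

### 3.2 The Upper Bounds

The sign change in the next proof adapts the classical argument that a periodic Chebyshev system has odd dimension [16].

*Proof of Theorem 2.5(a).* Define
$$S(\omega)=\big(\sin\langle\Delta_k-\Delta_j,e^{i\omega}\rangle\big)_{j<k}\in\mathbb R^N,$$
so that $S(\omega+\pi)=-S(\omega)$. Suppose that $\sum_{l=1}^na_lS(\omega_l)=0$ is a nontrivial real relation, with the $\omega_l$ distinct modulo $\pi$. Then
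$$\nu=\sum_{l=1}^na_l\big(\delta_{e^{i\omega_l}}-\delta_{-e^{i\omega_l}}\big)$$
is nonzero and lies in $\ker M$. Its positive and negative parts are reflections of each other, and each has at most $n$ atoms.

Such a relation always exists for $n=N+1$, which settles the case of even $N$. For odd $N$, put
$$F(\omega)=\det\big[S(\omega+\pi l/N)\big]_{l=0}^{N-1}.$$
Replacing $\omega$ by $\omega+\pi/N$ permutes the columns cyclically and negates one of them. Thus $F(\omega+\pi/N)=(-1)^NF(\omega)=-F(\omega)$. So $F$ has a zero, which gives a relation with $n=N=\kappa+1$. ∎

*Proof of the upper bound in Theorem 2.6.* We use the theorem of Cohen and Handel [7]: if a continuous map $\mathbb R^2\to\mathbb R^n$ sends any $k$ distinct points to linearly independent vectors, then $n\ge2k-\alpha(k)$. Here $\alpha(k)$ is the number of ones in the binary expansion of $k$.

Let $s=\operatorname{cap}(\Delta)$ and $m\ge2$. If a real measure $\nu$ has at most $2s+1$ atoms and no other mass, then $\nu$ or $-\nu$ lies in $\mathcal N_s$. By Lemma 2.2, any $2s+1$ of the matrices $M\delta_\theta$ are therefore linearly independent. They lie in a real space of dimension $m^2-m+1$, and the sphere contains a copy of $\mathbb R^2$. Hence
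$$4s+2-\alpha(2s+1)\le m^2-m+1 .$$
Since $2s+2\le m^2$, we have $\alpha(2s+1)\le2\log_2m\le m+1$. It follows that $4s\le m^2$. ∎

### 3.3 Planar Arrays

For a real measure $\nu$ on $\mathbb S^1$, write $c_l=\int e^{il\omega}d\nu$ and $\|\nu\|_s=\max_{|l|\le s}|c_l|$. The following estimate is a form of Taylor domination; compare [4].

**Lemma 3.1.** *If $s\ge1$ and $\nu\in\mathcal N_s$, then $|c_l|\le64^{|l|}\|\nu\|_s$ for all $l\in\mathbb Z$.*

*Proof.* Let the unimodular numbers $\zeta_1,\dots,\zeta_s$ carry the negative part of $\nu$. Put $A(z)=\prod_j(1-\zeta_jz)^2$ and $p(\omega)=|A(e^{-i\omega})|$. Then $p$ is a trigonometric polynomial of degree $s$ that vanishes on the negative part. The moduli of the coefficients of $A$ sum to at most $4^s$, and so do those of $p$. Hence
$$\int p\,d|\nu|=\int p\,d\nu\le4^s\|\nu\|_s .$$

Let $F(z)=\sum_{k\ge0}c_{k-s}z^k$. For $k<2s$, the coefficient of $z^k$ in $AF$ involves only the $c_l$ with $|l|\le s$. For $k\ge2s$, it equals $\int e^{i(k-s)\omega}A(e^{-i\omega})\,d\nu$. In both cases its modulus is at most $4^s\|\nu\|_s$.

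The coefficients of $1/A$ are majorized by those of $(1-z)^{-2s}$. Therefore, for $l>s$,
$$|c_l|\le4^s\binom{l+3s}{2s}\|\nu\|_s\le2^{l+5s}\|\nu\|_s\le64^l\|\nu\|_s .$$
Finally, $c_{-l}=\overline{c_l}$. ∎

To prove (1) in the plane, it thus suffices to show that $\|\nu\|_s\le C\|M\nu\|_2$ on $\mathcal N_s$.

*Proof of Proposition 2.7(i).* Let $\nu\in\mathcal N_s$ and $0<\varepsilon\le1$. Put
$$X=\max_{|l|\le s}\varepsilon^{|l|}|c_l|\ \ge\ \varepsilon^s\|\nu\|_s .$$
For $q=re^{i\phi}\in Q$, the Jacobi–Anger expansion gives
$$\hat\nu(\varepsilon q)=\sum_{l\in\mathbb Z}i^{|l|}J_{|l|}(\varepsilon r)e^{-il\phi}c_l .$$
By Lemma 3.1 and the bound $|J_n(x)|\le(x/2)^n/n!$, the terms with $|l|>s$ contribute at most $2\varepsilon e^{32r}X$. Since $J_n(x)=(1+O(x^2))(x/2)^n/n!$, we obtain
$$\hat\nu(\varepsilon q)=P(q)+O(\varepsilon X),\qquad P(re^{i\phi})=\sum_{|l|\le s}\varepsilon^{|l|}c_l\,\frac{(ir/2)^{|l|}}{|l|!}\,e^{-il\phi}.$$
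The implied constant depends only on $\Delta$ and $s$.

The polynomial $P$ is harmonic and has degree at most $s<h(\Delta)$. Restriction to $Q$ is injective on such polynomials, so $\max_Q|P|\ge\gamma X$ for some $\gamma=\gamma(\Delta,s)>0$. For small $\varepsilon$, this yields
$$\max_{q\in Q}|\hat\nu(\varepsilon q)|\ge\tfrac12\gamma\,\varepsilon^s\|\nu\|_s .\qquad∎$$

#### 3.3.1 Circular Designs

The idea of the next proof is to continue the positions analytically from the unit circle to the positive real axis, where Rolle's theorem is available.

*Proof of Proposition 2.9.* Put $n=\lfloor N/2\rfloor$ and $z_k=\Delta_k\in\mathbb C$.

*Reduction to a rank condition.* Let a harmonic polynomial of degree at most $2n$ vanish on $Q$. Since $0\in Q=-Q$, its constant term is zero, and its even and odd parts vanish on $Q$ separately. Each part has the form $f(\zeta)-g(-\bar\zeta)$, where $f$ and $g$ are linear combinations of the monomials $x^p$, $p\in E$. Here $E=\{1,3,\dots,2n-1\}$ or $E=\{2,4,\dots,2n\}$.

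On the unit circle $\bar z_k=1/z_k$. It therefore suffices that, for both sets $E$, the $N\times2n$ matrix
$$W_E(z)=\Big[\ (z_k-z_j)^p\ \Big|\ (1/z_j-1/z_k)^p\ \Big]_{j<k,\ p\in E}$$
has rank $2n$. Its entries are Laurent polynomials in $z$. We show that the rank is $2n$ at a point with positive real coordinates.

*A set with exactly $n$ coincidences.* We construct reals $t_1<\dots<t_m$ whose $N$ positive differences take exactly $N-n$ distinct values. Since $1\le n\le\binom{m-1}2$, there is an $r$ with $2\le r\le m-1$ and $\binom{r-1}2\le n\le\binom r2$. Put $u=1+\binom r2-n$, so that $1\le u\le r$. The positive differences of the $r+1$ points
$$0,\ 1,\ \dots,\ r-1,\ r-1+u$$
are exactly $1,\dots,r-1+u$, and $r-1+u=\binom{r+1}2-n$. Add the remaining points one at a time, each more than twice as large as the previous one. This creates no new coincidences.

*The rank.* Put $z_k=T+t_k$ with $T$ large. A real kernel vector of $W_E(z)$ gives real $f,g$ with
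$$f(t_k-t_j)=g\Big(\frac{t_k-t_j}{z_jz_k}\Big)\qquad(j<k).$$
Suppose that a difference $\delta$ is attained by $k_\delta$ pairs. The corresponding arguments $\delta/(z_jz_k)$ of $g$ are $k_\delta$ distinct positive numbers, and $g$ takes the same value at all of them. After multiplication by $T^2$, these numbers tend to $\delta$. For large $T$, the groups belonging to different $\delta$ thus lie in disjoint intervals.

By Rolle's theorem, $g'$ has at least $\sum_\delta(k_\delta-1)=n$ positive zeros. But $g'$ has at most $n$ terms, so Descartes' rule forces $g'=0$, and hence $g=0$. Then $f$ has $N-n\ge n$ positive zeros, so $f=0$ as well.

*Conclusion.* For each $E$, some maximal minor of $W_E$ is a nonzero Laurent polynomial with integer coefficients. It vanishes only on a null set of the torus. It does not vanish at $z_k=e^{i\sqrt{p_k}}$, since these numbers are algebraically independent by the Lindemann–Weierstrass theorem.

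Replacing $1/z_k$ by $\bar z_k$ in the matrix turns the minor into a polynomial in the real coordinates of a general planar array. This polynomial is not identically zero, which proves the statement for the plane. ∎

Propositions 2.7(i) and 2.9 prove Theorem 2.5(b).

The obstruction in the next proof, a system of equiangular lines, is familiar from integral geometry [1].

*Proof of Proposition 2.10.* After a rotation by a right angle, the differences are
$$2D\sin\big(\pi(k-j)/m\big)\,e^{i\pi(k+j)/m}.$$
They lie on the lines $e^{i\pi r/m}\mathbb R$, $r\in\mathbb Z$, on which $\operatorname{Im}\zeta^m$ vanishes. Thus $h(\Delta)\le m$.

Reflection in any of these lines changes the sign of the measure
$$\nu=\sum_{l=0}^{2m-1}(-1)^l\delta_{e^{i\pi(l+1/2)/m}} .$$
It preserves each plane wave whose frequency lies on that line. So $M\nu=0$, and $\operatorname{cap}(\Delta)\le m-1$ by Lemma 2.2.

Now let $\sum_{|l|<m}a_l\varrho^{|l|}e^{il\phi}$ vanish on $Q$. The differences with $k-j=1$ and $k-j=2$ form two regular $m$-gons of radii $\varrho_1,\varrho_2>0$, rotated against each other by $\pi/m$. Discrete Fourier transforms over these polygons give $a_0=0$ and
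$$a_l\varrho_1^l-a_{l-m}\varrho_1^{m-l}=0,\qquad a_l\varrho_2^l+a_{l-m}\varrho_2^{m-l}=0\qquad(0<l<m).$$
Hence all $a_l$ vanish, and $h(\Delta)=m$. Proposition 2.7(i) gives the claim for small $D$. ∎

#### 3.3.2 Arrays with a Prescribed Spacing

*Proof of Theorem 2.5(c).* We may assume that $m/\sigma$ exceeds a large universal constant, since otherwise the claim is void for a suitable $C$.

*The array.* Let $r=\lfloor m/2\rfloor$. Choose $t_k\in[2k\sigma,(2k+1)\sigma]$, $k=1,\dots,r$, such that the $K=2r(r-1)$ numbers $\pm t_k\pm t_j$ with $j<k$ are distinct. They form a set $\Xi\subset[-R,R]$, where $R=3m\sigma$.

Place antennas at the points $(\pm t_k,\tau k)$, with $\tau>0$ small, and one more at the origin if $m$ is odd. All mutual distances are at least $\sigma$. For every $\xi\in\Xi$, the difference set contains both points $(\xi,\pm\tau y)$ for some positive integer $y=y(\xi)$. The span $V_\tau$ of the measured plane waves therefore contains
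$$e^{i\xi\cos\omega}\cos(\tau y\sin\omega)\quad\text{and}\quad e^{i\xi\cos\omega}\,\frac{\sin(\tau y\sin\omega)}{\tau y}.$$
As $\tau\to0$, these converge to $e^{i\xi\cos\omega}$ and $\sin\omega\,e^{i\xi\cos\omega}$, uniformly on the strip $\Sigma=\{|\operatorname{Im}\omega|\le\log128\}$. Let $V_0$ be the span of the limits. On $\Sigma$ we have $|\cos\omega|,|\sin\omega|\le65$.

Put $\lambda=\log(K/(eR))$ and $s=\lfloor K(1-37/\lambda)\rfloor$. We have $K\ge(1-3/m)N$ and $\lambda\ge\frac12\log(m/\sigma)$, so $s$ has the required size.

*Approximation of monomials.* For complex $x$ with $|x|\le65$, interpolate $\zeta\mapsto e^{i\zeta x}$ at the nodes $\Xi$ by a polynomial in $\zeta$. By the Hermite–Genocchi formula, the error on $|\zeta|=R$ is at most $(130R)^Ke^{65R}/K!$.

The coefficients of the interpolant are fixed linear combinations of the functions $e^{i\xi x}$, $\xi\in\Xi$. Applying Cauchy's estimate to the coefficient of $\zeta^j$, we find such a combination $g_j$ with
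$$|x^j-g_j(x)|\le130^Ke^{65R}R^{K-j}\frac{j!}{K!}\le e^{29K}\Big(\frac{eR}K\Big)^{K-s}\le e^{-8K}\qquad(0\le j\le s).$$
Here we used $K!/j!\ge(K/e)^{K-j}$ and $eR\le K$.

For $|l|\le s$, write $e^{il\omega}=T(\cos\omega)+i\sin\omega\,U(\cos\omega)$ with Chebyshev polynomials $T$ and $\pm U$. Their degrees are at most $s$, and for each of them the moduli of the coefficients sum to at most $3^s$. So, in the supremum norm on $\Sigma$, the distance from $e^{il\omega}$ to $V_0$ is at most $66\cdot3^se^{-8K}<1/6$. For small $\tau$, there are thus functions $G_l\in V_\tau$ with
$$\sup_\Sigma|e^{il\omega}-G_l|\le1/6\qquad(|l|\le s).$$

*Conclusion.* The $k$-th Fourier coefficient of a periodic entire function $F$ is at most $128^{-|k|}\sup_\Sigma|F|$ in modulus. By Lemma 3.1,
$$\Big|\int F\,d\nu\Big|\le3\|\nu\|_s\sup_\Sigma|F|\qquad(\nu\in\mathcal N_s).$$
Hence $|c_l|\le|\int G_l\,d\nu|+\|\nu\|_s/2$ for $|l|\le s$. Each $\int G_l\,d\nu$ is a fixed linear combination of the entries of $M\nu$. Therefore $\|\nu\|_s\le C\|M\nu\|_2$. ∎

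### 3.4 Arrays in Higher Dimensions

Shrinking the array has the same effect as shrinking the support of the measures to a point. Limits of this kind appear in interpolation [8], in super-resolution [20], and in the construction of $k$-regular maps [5]. Here we must allow measures with infinitely many positive atoms, or with a diffuse positive part.

**Lemma 3.2.** *Let $s\ge1$, $n_0=2sd$, $\Lambda=2\cdot4^s$ and $0<\varepsilon\le1/\Lambda$. Let $\nu\in\mathcal N_s$ be supported in the ball of radius $\varepsilon$ about $0\in\mathbb R^d$. Put $y_\alpha=\int x^\alpha d\nu$ and $Y=\max_{|\alpha|\le n_0}|y_\alpha|$. Then*
$$|y_\alpha|\le(\Lambda\varepsilon)^{|\alpha|-n_0}\,Y\qquad\text{for all }\alpha .$$

*Proof.* The claim is trivial for $|\alpha|\le n_0$, and we proceed by induction. If $|\alpha|>n_0$, then some coordinate satisfies $\alpha_r>2s$.

Let $\eta_1,\dots,\eta_s$ be points of the ball carrying the negative part, and put $p(x)=\prod_l(x_r-\eta_{l,r})^2$. The coefficient of $x_r^{2s-j}$ in $p$ has modulus at most $\binom{2s}j\varepsilon^j$. The measure $p\nu$ is positive and has mass at most $4^sY$. Integrating $x^{\alpha-2se_r}$ against it gives
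$$|y_\alpha|\le4^s\varepsilon^{|\alpha|-2s}Y+\sum_{j=1}^{2s}\binom{2s}j\varepsilon^j|y_{\alpha-je_r}| .$$
By the induction hypothesis, each of the two terms is at most $(4^s/\Lambda)(\Lambda\varepsilon)^{|\alpha|-n_0}Y$. ∎

The next lemma uses the maximal isotropic ideals of Eisenbud and Levine [13].

**Lemma 3.3.** *Let $L\ne0$ be a linear functional on $\mathbb R[x]$ that vanishes on all monomials of sufficiently high degree. Suppose that the form $(f,g)\mapsto L(fg)$ is not negative definite on any subspace of dimension $s+1$, where $s\ge1$. Then the polynomial*
$$P_L(q)=\sum_\alpha L(x^\alpha)\frac{(iq)^\alpha}{\alpha!}$$
*has length at most $2s+(d+2^{d-1})s^{1-1/d}$.*

*Proof.* Let $\mathcal A$ be the quotient of $\mathbb R[x]$ by the radical of the form. It is a finite-dimensional algebra, and the ideal $\mathfrak m$ generated by the variables is nilpotent. Since $f(-i\partial)P_L=P_{L(f\,\cdot)}$, the length of $P_L$ equals $\dim\mathcal A$.

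Let $I$ be maximal among the ideals of $\mathcal A$ with $L(I^2)=0$, and let $J=I^\perp\supseteq I$. Then $J$ is an ideal. The form on $\mathcal A$ is nondegenerate with at most $s$ negative squares, so $\dim\mathcal A/J=\dim I\le s$.

Let $r$ be minimal with $\mathfrak m^rJ\subseteq I$. If $r\ge2$, then $L(\mathfrak m^{2r-2}J\cdot J)=0$. In that case $I+\mathfrak m^{r-1}J$ is a larger isotropic ideal, a contradiction. Hence $\mathfrak mJ\subseteq I$, and
$$\dim\mathcal A\le2s+\dim J/\mathfrak mJ .$$

The last dimension is at most the size of a minimal Gröbner basis of the preimage of $J$ in $\mathbb R[x]$. This ideal has at most $s$ standard monomials, and the leading exponents of the basis form an antichain. Put $t=s^{1/d}$.

At most $(t+1)^{d-1}\le2^{d-1}s^{1-1/d}$ of these exponents lie in $[0,t]^d$. For an exponent $\alpha$ with $\alpha_r>t$, the more than $t$ exponents $\alpha-je_r$, $1\le j\le\alpha_r$, are standard. For fixed $r$, different $\alpha$ give disjoint sets. So there are at most $s/t$ such $\alpha$ for each of the $d$ values of $r$. ∎

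*Proof of Proposition 2.7(ii).* We claim that there are $\varepsilon_0,\gamma>0$ with
$$\max_{q\in Q}|\hat\nu(q)|\ge\gamma Y \tag{2}$$
for all $\nu\in\mathcal N_s$ supported in the ball of radius $\varepsilon_0$, where $Y$ is as in Lemma 3.2. Applied to the image of a measure on the sphere under $\theta\mapsto\varepsilon\theta$, with $\varepsilon\le\varepsilon_0$, this gives (1) for the array $\varepsilon\Delta$.

Suppose that the claim fails. Then there are measures $\nu_n\in\mathcal N_s$ with supports shrinking to the origin, with $Y=1$, and with $\hat\nu_n\to0$ on $Q$. By Lemma 3.2, their moments are eventually all bounded by one, and those of degree above $n_0$ tend to zero. Along a subsequence, they converge to the moments of a functional $L\ne0$. Dominated convergence in the exponential series gives $\hat\nu_n(q)\to P_L(q)$. So the nonzero polynomial $P_L$ vanishes on $Q$.

If $f\mapsto L(f^2)$ were negative definite on a space of dimension $s+1$, the same would hold for $f\mapsto\int f^2d\nu_n$ for large $n$. This is impossible, because such a space contains a nonzero polynomial vanishing on the negative part of $\nu_n$. Lemma 3.3 now contradicts hypothesis (ii), which proves (2). ∎

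#### 3.4.1 Bounding $\ell(\Delta)$ for Generic Designs

We differentiate a vanishing polynomial with respect to the antenna positions. Differentiation along a family of general points is a known technique for Seshadri constants [12]. The new point for difference sets is that a mixed second derivative singles out one difference.

*Proof of Proposition 2.11.* Put $a=\lceil m/2\rceil$ and $b=\lfloor m/(2d+2)\rfloor$, so that $a+(d+1)b\le m$. Let $\ell$ be a positive integer with $3^d\ell<ab$.

Polynomials of length at most $\ell$ have degree less than $\ell$, and they are defined by a rank condition. Up to scaling, the nonzero ones form a projective variety $\mathcal X$. The complex arrays on whose difference set some member of $\mathcal X$ vanishes therefore form a Zariski closed subset of $\mathbb C^{dm}$. If this subset is proper, it meets $\mathbb R^{dm}$ in a null set, and we are done. Suppose that it is all of $\mathbb C^{dm}$.

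*Double zeros.* Choose $A_1,\dots,A_a,B_1,\dots,B_b\in\mathbb C^d$ with coordinates algebraically independent over $\mathbb Q$. Consider arrays containing all the points $A_i$, $B_j$ and $B_j-\tau e_r$, $r=1,\dots,d$. Let $\tau\to0$. By compactness of $\mathcal X$, we obtain $P\in\mathcal X$ with a zero of some order $t_{ij}\ge2$ at each point $q_{ij}=A_i-B_j$.

Choose $v\in\mathbb Q^d$ at which none of the lowest homogeneous Taylor parts of $P$ at these points vanishes. Then $\partial_v^2P$ has order exactly $t_{ij}-2$ at $q_{ij}$.

*Many independent polynomials.* By algebraic independence, there are derivations $D_i$ and $D'_j$ of the field $\mathbb C$ with
$$D_iq_{kl}=\delta_{ik}v,\qquad D'_jq_{kl}=\delta_{jl}v .$$
Let derivations act on polynomials through their coefficients. If $F$ has order at least $t$ at $q$, then so does $DF+\partial_{Dq}F$. This follows by applying $D$ to the equations $\partial^\alpha F(q)=0$, $|\alpha|<t$.

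Write $O(t)$ for a polynomial of order at least $t$ at $q_{kl}$. Using the observation twice, we get
$$D'_jP=-\delta_{jl}\,\partial_vP+O(t_{kl}),\qquad D_iD'_jP=\delta_{ik}\delta_{jl}\,\partial_v^2P+O(t_{kl}-1).$$
Hence the $ab$ polynomials $D_iD'_jP$ are linearly independent.

*They lie in a small space.* Let $I\subset\mathbb C[\partial]$ be the ideal of constant-coefficient operators annihilating $P$. Its codimension is at most $\ell$.

If $I^rF=0$ and $u\in I^{r+1}$, then $Du\in I^r$ by the Leibniz rule. Thus
$$u(DF)=D(uF)-(Du)F=0 .$$
It follows that $I^3$ annihilates every $D_iD'_jP$. The polynomials annihilated by $I^3$ embed in the dual of $\mathbb C[\partial]/I^3$, through the pairing $(u,F)\mapsto(uF)(0)$.

Finally, fix a monomial order. If $\lfloor\alpha/3\rfloor$, taken coordinatewise, is a leading exponent of $I$, then $\alpha$ is a leading exponent of $I^3$. So $I^3$ has codimension at most $3^d\ell$. We conclude that $ab\le3^d\ell$, a contradiction. ∎

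Propositions 2.7(ii) and 2.11 prove the lower bound in Theorem 2.6.

### 3.5 Large Apertures

*Proof of Proposition 2.12.* Let $G$ be the torus of vectors in $\mathbb C^m$ with unimodular entries and first entry one. For the array $D\Delta$ we have $M\delta_\theta=a_D(\theta)a_D(\theta)^*$, where
$$a_D(\theta)=\big(e^{iD\langle\Delta_k-\Delta_1,\theta\rangle}\big)_{k=1}^m\in G .$$
A nontrivial character of $G$, composed with $a_D$, equals $e^{iD\langle\xi,\theta\rangle}$ for some $\xi\ne0$. Its mean over the sphere tends to zero as $D\to\infty$. By Weyl's criterion, the range of $a_D$ meets any given nonempty open subset of $G$ for all large $D$.

Work in the affine space of Hermitian matrices with unit diagonal. The identity is an interior point of the convex hull of $\{aa^*:a\in G\}$. Indeed, for every nonzero Hermitian $H$ with zero diagonal, $a^*Ha$ is a nonzero trigonometric polynomial of mean zero, so it takes both signs. Choose $b_1,\dots,b_n\in G$ such that the identity is interior to the convex hull of the $b_jb_j^*$. After any sufficiently small perturbation of the $b_j$, this hull still contains a fixed neighborhood of the identity.

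The identity also equals $\frac1m\sum_{l=1}^mf_lf_l^*$, where the $f_l\in G$ are the columns of the discrete Fourier matrix. For large $D$, choose pairwise distinct directions $\theta_l$ and $\eta_j$ with $a_D(\theta_l)$ close to $f_l$ and $a_D(\eta_j)$ close to $b_j$. The scene $\frac1m\sum_l\delta_{\theta_l}$ then has the same covariance matrix as a probability measure on the $\eta_j$. By Lemma 2.2, $\operatorname{cap}(D\Delta)\le m-1$. ∎
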